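\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\cA}{{\cal A}}
\newcommand{\cD}{{\cal D}}
\newcommand{\GT}{G_{\rm Th}}
\newcommand{\head}[1]{\par\bigskip\noindent{\bf #1}}
\newcommand{\pf}[1]{\par\smallskip\noindent{\it #1}}
\newcommand{\done}{\hfill$\square$\par\smallskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Zeros of the S-matrix of networks of chaotic cavities with localized losses: a circuit theory of Coherent Perfect Absorption}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the zeros of the scattering matrix of an arbitrary finite network of chaotic cavities with leads, tunnel barriers and localized absorbers. The cavities are described by independent COE or CUE matrices. We prove that the log-modulus of the secular determinant is the maximum of an explicit concave function, up to a mean error per cavity that is logarithmic in the size of the cavity. For many-channel contacts this determines the distribution of the imaginary parts of the zeros. In a diffusive network with sufficiently wide contacts, the fraction of zeros driven below the real axis is the volume average of $\sin^2(\pi h/2)$, where $h$ is the probability that a classical random walker is absorbed before it escapes. In the many-channel limit we also find the minimal loss for which this fraction is positive. In that limit perfect tuning of the absorbers is optimal when the internal contacts are ideal, and can be arbitrarily far from optimal when they are not.
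\end{abstract}

Random Matrix Theory (RMT) describes a scatterer in which a wave explores the whole volume before it leaves \cite{Been,FSrev}. Its predictions depend on the symmetry class and on the number and strength of the open channels, but not on where the channels are attached. This is no longer true in a diffusive medium or in a network of coupled resonators.

The difference matters for coherent perfect absorption (CPA), the complete absorption of a suitably shaped wave, which occurs when a zero of $\det S$ lies on the real energy axis \cite{CGCS}. For one chaotic cavity the problem was treated at weak coupling in \cite{Li}, and non-perturbatively by Fyodorov, Suwunnarat and Kottos \cite{FSK}. The latter authors counted the zeros that a point absorber drives into the lower half-plane, which they called perfect absorbing states. With $M\gg1$ leads and broken time-reversal invariance they found that the fraction of such zeros is exponentially small, unless the absorber is perfectly tuned, when it is of order $1/M$. Osman and Fyodorov \cite{OF} treated any number of absorbers in that symmetry class. CPA has been realized in disordered media and in networks \cite{Pichler,CKA}, and \cite{FSK} ends by asking which effects beyond universality can make a better absorber. For extended systems there are $\sigma$-model calculations of the density of resonances \cite{FST,KO}. We know of no corresponding result for the zeros in the presence of localized losses.

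In this paper we answer that question for networks of chaotic cavities with many-channel contacts, with or without time-reversal invariance. Each cavity is given an angle $\theta_v$. The leads are held at $\theta=0$, the absorbers at $\theta=\pi$, and the other angles obey a nonlinear Kirchhoff rule. The fraction of perfect absorbing states is then the volume average of $\sin^2(\theta_v/2)$. Our error bound holds for every finite network, so the number of cavities may grow. In this way we reach diffusive media, where the result is very different from that of RMT. For example, an absorbing layer at relative depth $x$ in a slab drives a fraction $1-x/2$ of all zeros through the real axis, with no tuning at all. This is proved for a slab $\ell\gg1$ cavities thick, when the number of channels per contact exceeds $\ell^2$ by more than a logarithmic factor and the leads and absorbers are coupled comparably strongly.

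The functional that appears is that of Nazarov's circuit theory of transmission eigenvalues \cite{Naz}; the value $\pi$ of his counting field is used for resonances in \cite{KO}. For one CUE cavity the limit law is an instance of the single ring theorem \cite{HL,ring}. In contrast to the proofs of that theorem we need no estimate of small singular values. We compute the second moment of the determinant by a colour--flavour transformation \cite{Zirn,FK} and show that it controls the mean logarithm. Comparisons between moments and mean logarithms of determinants have been made for other ensembles through concentration of measure \cite{BBM,HS}. Ours rests on an exact inequality, Lemma~\ref{key}, which loses only a logarithm per cavity. For the CUE it is closely related to an inequality of Dedieu and Shub \cite{DS}. We prove it for both ensembles by a maximum principle.

\medskip
We now define the model. A network consists of finitely many cavities $v$, two terminals $\mathsf l$ and $\mathsf a$, and finitely many channels $e$. A channel is a {\it contact} if it joins two different cavities, a {\it lead} if it joins a cavity to $\mathsf l$, and an {\it absorber} if it joins a cavity to $\mathsf a$. Parallel channels are allowed. The cavities and contacts form a connected graph, and there is at least one lead. Each channel has a transmission $T_e\in(0,1]$, related to the coupling constant of \cite{FSK} by $T_e=2/(g_e+1)$. The case $T_e=1$ is called ideal or, for an absorber, perfectly tuned. Put
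\[
r_e=\sqrt{1-T_e},\qquad t_e=\sqrt{T_e},\qquad \sigma_e=\begin{pmatrix}r_e&it_e\\ it_e&r_e\end{pmatrix}.
\]

Each cavity is described by the standard stub, or quantum map, model \cite{stub}. Cavity $v$ has $n_v$ ports: one for each of its $N_v\ge1$ internal modes, and one for each attached channel. Incoming amplitudes $a$ and outgoing amplitudes $b$ are related by $b=Ua$ with $U=\bigoplus_vU_v$. The $n_v\times n_v$ matrices $U_v$ are independent, and are all taken from the COE ($\beta=1$) or all from the CUE ($\beta=2$). Averages over them are written $\av{\cdot}$. At complex energy $z=E+iY$ the ports are closed by the following relations. The last two columns define block diagonal matrices $P(z)$ and $Q$.
\[
\begin{array}{llcc}
 & \mbox{relation} & \mbox{block of }P & \mbox{block of }Q\\[2pt]
\mbox{internal mode} & a_j=e^{iz}b_j & e^{-iz} & 1\\
\mbox{contact} & (a_i,a_j)^T=\sigma_e(b_i,b_j)^T & \sigma_e^\dagger & \mathbf 1_2\\
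\mbox{absorber} & a_j=r_eb_j & 1 & r_e\\
\mbox{lead} & (a_j,O_e)^T=\sigma_e(b_j,I_e)^T & r_e & 1
\end{array}
\]
The scattering matrix is defined by $O=S(z)I$. At a lead we have $r_ea_j-b_j=it_eO_e$ and $a_j-r_eb_j=it_eI_e$. Therefore
\begin{equation}\label{f}
\det S(z)=\frac{f(z)}{f_{\rm res}(z)},\qquad f(z)=\det\big(P(z)-QU\big),
\end{equation}
where $f_{\rm res}$ is the same determinant with every lead treated as an absorber. As in \cite{FSK}, the zeros of $S$ are taken to be those of the numerator. They are the energies at which there is a solution with no outgoing wave. Let
\[
N=\sum_vN_v,\qquad \tau_v=N_v/N,\qquad \Lambda=\sum_v\ln(n_v+1).
\]
Let $N\Pi(Y)$ be the number of zeros of $f$, with multiplicity, in the region $0\le{\rm Re}\,z<2\pi$, ${\rm Im}\,z\le Y$. The random variable $\Pi(0)$ is the fraction of perfect absorbing states.

\head{Circuit theory for the zeros.}
Give each cavity an angle $\theta_v\in[0,\pi]$ and write $p_v=\sin^2(\theta_v/2)$. Fix $\theta_{\mathsf l}=0$ and $\theta_{\mathsf a}=\pi$. For a function $\varphi$ on the cavities and terminals, $\nabla_e\varphi$ denotes its difference across $e$, with an arbitrary fixed orientation. Define
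\begin{equation}\label{action}
\cA_Y(\theta)=\sum_e\ln\Big(1-T_e\sin^2\frac{\nabla_e\theta}{2}\Big)+\sum_vN_v\ln\big(1-p_v+e^{2Y}p_v\big),\qquad \Phi(Y)=\max_\theta\cA_Y(\theta).
\end{equation}

\begin{theorem}\label{main}
Consider any network and $\beta\in\{1,2\}$. The function $\cA_Y$ is concave in $p=(p_v)$ and has a unique maximizer $p(Y)$, and
\begin{equation}\label{F}
F(Y)=\sum_v\tau_v\,\frac{e^{2Y}p_v(Y)}{1-p_v(Y)+e^{2Y}p_v(Y)}
\end{equation}
is a continuous distribution function. Almost surely $f$ has $N$ zeros per period. For all real $E,Y$ and all $\delta>0$,
\begin{gather}
\av{\big|\ln|f(E+iY)|^2-\Phi(Y)\big|}\le10\Lambda,\label{logf}\\
\av{{\rm dist}\big(\Pi(Y),\,[F(Y-\delta),F(Y+\delta)]\big)}\le\frac{20\Lambda}{N\delta}.\label{count}
\end{gather}
\end{theorem}

At $Y=0$ the angles do not depend on the $N_v$, and $F(0)=\sum_v\tau_v\sin^2(\theta_v/2)$. Wherever $0<\theta_v<\pi$, stationarity says that the currents $\sin\nabla_e\theta/(g_e+\cos\nabla_e\theta)$ are conserved. The theorem and its proof also apply to $f_{\rm res}$, that is to the resonances, if we set $\theta_{\mathsf l}=\pi$.

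To describe diffusive media, let $h$ be the voltage in the resistor network with conductances $T_e$ and boundary values $h_{\mathsf l}=0$, $h_{\mathsf a}=1$. Equivalently, $h_v$ is the probability that the associated random walk from $v$ is absorbed before it escapes. Put
\[
\cD(\varphi)=\sum_eT_e(\nabla_e\varphi)^2,\qquad \|\varphi\|^2=\sum_v\tau_v\varphi_v^2,\qquad G_4=\sum_eT_e(\nabla_eh)^4 .
\]
The Thouless conductance $\GT$ is the largest number not exceeding $N$ such that $\cD(\varphi)\ge\GT\|\varphi\|^2$ for all real $\varphi$ vanishing at both terminals.

\begin{theorem}\label{diff}
There is an absolute constant $C$ such that, for $\beta\in\{1,2\}$ and every network with $\max_e|\nabla_eh|\le1/2$,
\begin{equation}\label{law}
\av{\Big|\Pi(0)-\sum_v\tau_v\sin^2\frac{\pi h_v}{2}\Big|}\le C\sqrt{\frac{G_4+\Lambda}{\GT}} .
\end{equation}
\end{theorem}

Our last result concerns the amount of loss that is needed. Let $\cD_0$ be the form $\cD$ with the absorbers omitted, acting on functions with $\varphi_{\mathsf l}=0$. For a cavity $o$, let $G_o$ be the minimum of $\cD_0$ subject to $\varphi_o=1$, and let $h^o$ be the minimizer. Thus $G_o$ is the Ohmic conductance from $o$ to the leads. The {\it $m$-fold network} is obtained by replacing every channel by $m$ copies and choosing any $N\ge m$, with the $\tau_v$ kept fixed.

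\begin{theorem}\label{loss}
Fix a network and $\beta\in\{1,2\}$.
\begin{enumerate}
\item[(a)] If $m\to\infty$ and $\ln N=o(m)$, then $\Pi(0)$ for the $m$-fold network tends in mean to $F(0)$.
\item[(b)] $F(0)=0$ if and only if no absorber is perfectly tuned and
\begin{equation}\label{thr}
\sum_{e=\{v,\mathsf a\}}\frac{T_e}{1-T_e}\,\varphi_v^2\le\cD_0(\varphi)\quad\mbox{for all }\varphi .
\end{equation}
If all absorbers are in one cavity $o$, this reads $\sum_{e=\{o,\mathsf a\}}T_e/(1-T_e)\le G_o$.
\item[(c)] If all contacts are ideal, $F(0)$ is nondecreasing in the transmission of each absorber. With a non-ideal contact, there are networks in which detuning the absorber increases $F(0)$ by an arbitrarily large factor.
\item[(d)] Suppose the network has no absorbers. Attach $L$ perfectly tuned absorbers to cavity $o$ of the $m$-fold network, where $m\to\infty$, $\ln N=o(L)$ and $L=o(m)$. Then, in mean,
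\begin{equation}\label{few}
\frac{mG_o}{L}\,\Pi(0)\longrightarrow\sum_v\tau_v\,(h^o_v)^2 .
\end{equation}
\end{enumerate}
\end{theorem}

\head{Non-perturbative treatment of one cavity.}
In this part $U$ is a single $n\times n$ COE or CUE matrix. Let ${\cal M}$ be the space of complex symmetric $n\times n$ matrices if $\beta=1$, and of all complex $n\times n$ matrices if $\beta=2$.

\begin{lemma}\label{key}
For every $Z\in{\cal M}$ and $0<p<1$,
\[
\av{\ln|\det(Z-U)|^2}\ge\ln\det\big(1-p+pZZ^\dagger\big).
\]
\end{lemma}

\pf{Proof.} Fix $0<\epsilon<1$ and a compact interval ${\cal I}\subset(0,1)$ of positive length. With $X=Z-U$ and $\eta\ge0$, put
\[
\phi_\eta(Z)=\av{\ln\det(XX^\dagger+\eta^2)},\qquad
\Psi(Z)=\frac{1-\epsilon}{|{\cal I}|}\int_{\cal I}\ln\det(1-s+sZZ^\dagger)\,ds .
\]
It suffices to prove $\phi_0\ge\Psi$, since we can then let $\epsilon\to0$ and shrink ${\cal I}$ to $p$. Both functions are invariant under $Z\to VZV'$ with $V,V'$ unitary, where $V'=V^T$ if $\beta=1$. Such a map brings any $Z\in{\cal M}$ to the form ${\rm diag}(d_1,\dots,d_n)$ with $d_i\ge0$.

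\pf{Step 1: existence of minima.} For diagonal $Z$, the function $\det(Z-U)$ is affine in each $d_i$, and $\phi_0$ does not depend on the phases of the $d_i$. Average over these phases one at a time, using $\frac1{2\pi}\int_0^{2\pi}\ln|c+c'e^{i\alpha}|\,d\alpha=\ln\max(|c|,|c'|)$. For every set $K$ of indices this gives
\[
\phi_0(Z)\ge\sum_{i\in K}\ln d_i^2+\av{\ln|\det U_{K^cK^c}|^2}.
\]
The last average is finite, because the minor is a nonzero real-analytic function on a compact connected manifold. The choices $K=\emptyset$ and $K=\{i:d_i>1\}$ yield
\begin{equation}\label{crude}
\phi_0(Z)\ge0,\qquad \phi_0(Z)\ge\ln\det(1+ZZ^\dagger)-C_n .
\end{equation}
Hence $\phi_\eta-\Psi\ge\epsilon\ln\det(1+ZZ^\dagger)-C_n$, while its value at $Z=0$ is bounded for $\eta\le1$. So for $0<\eta\le1$ the smooth function $\phi_\eta-\Psi$ attains its minimum at some $Z_\eta={\rm diag}(d_i)$, $d_i\ge0$, and $Z_\eta$ is bounded uniformly in $\eta$.

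\pf{Step 2: an inequality at the minimum.} Let $E_{ij}$ be the matrix units. Put $\xi_{ij}=E_{ij}$ if $\beta=2$ and $\xi_{ij}=(E_{ij}+E_{ji})/\sqrt2$ if $\beta=1$. With $J=1-Z_\eta^2={\rm diag}(J_i)$, define for a function $u$ on ${\cal M}$
\[
{\cal L}u=\sum_{i,j=1}^nJ_iJ_j\;\partial_w\partial_{\bar w}\,u(Z_\eta+w\xi_{ij})\Big|_{w=0}.
\]
This is Hua's Laplacian \cite{Hua}. Outside the matrix ball it need not be elliptic, but we claim that nevertheless
\begin{equation}\label{maxp}
{\cal L}\phi_\eta\ge{\cal L}\Psi .
\end{equation}
The Hessian of $\phi_\eta-\Psi$ at $Z_\eta$ is nonnegative, so the terms with $J_iJ_j\ge0$ are nonnegative. If $J_iJ_j<0$, then $d_i\ne d_j$. Put $\kappa=wE_{ij}-\bar wE_{ji}$, which is anti-Hermitian. The following vectors are tangent to the orbit of $Z_\eta$:
\begin{align*}
\kappa Z_\eta+Z_\eta\kappa^T&=(wd_j-\bar wd_i)(E_{ij}+E_{ji}) &&(\beta=1),\\
d_j\kappa Z_\eta-d_iZ_\eta\kappa&=w(d_j^2-d_i^2)E_{ij} &&(\beta=2).
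\end{align*}
As $w$ varies they fill the complex line $\mathbb C\xi_{ij}$. The function $\phi_\eta-\Psi$ is constant on the orbit and has zero gradient at $Z_\eta$, so its Hessian vanishes on this line. The terms with $J_iJ_j<0$ are therefore zero, and (\ref{maxp}) follows.

\pf{Step 3: evaluation of both sides.} Let $R=(XX^\dagger+\eta^2)^{-1}$ and $\tilde R=(X^\dagger X+\eta^2)^{-1}$. In the direction $\xi$, the derivative $\partial_w\partial_{\bar w}$ of $\ln\det(XX^\dagger+\eta^2)$ equals $\eta^2\tr(\xi^\dagger R\xi\tilde R)$. For symmetric $X$ we have $\tilde R=R^T$. Therefore
\begin{equation}\label{levi}
{\cal L}\ln\det(XX^\dagger+\eta^2)=\eta^2\big[\tr(JR)\tr(J\tilde R)+(2-\beta)\tr(JRJR)\big].
\end{equation}
Apply this with $X=Z$ and $\eta^2$ replaced by $(1-s)/s$, and drop the last term, which is nonnegative. We get
\begin{equation}\label{LPsi}
{\cal L}\Psi\ge\frac{1-\epsilon}{|{\cal I}|}\int_{\cal I}s(1-s)\Big(\sum_i\frac{1-d_i^2}{1-s+sd_i^2}\Big)^2ds .
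\end{equation}
Now take $X=Z_\eta-U$. Unitarity of $U$ gives
\[
J=-XU^\dagger-Z_\eta X^\dagger=-X^\dagger U-Z_\eta X .
\]
The matrices $R^{1/2}X$, $\tilde R^{1/2}X^\dagger$, $\eta R^{1/2}$ and $\eta\tilde R^{1/2}$ are contractions. Hence $\eta R^{1/2}JR^{1/2}$ and $\eta\tilde R^{1/2}J\tilde R^{1/2}$ have norm at most $1+\|Z_\eta\|$, and (\ref{levi}) is bounded uniformly in $U$ and $\eta$.

Choose a sequence $\eta\to0$ along which $Z_\eta\to Z_0$. For almost every $U$ the matrix $Z_0-U$ is invertible, so $R$ and $\tilde R$ stay bounded and (\ref{levi}) tends to zero. By dominated convergence, ${\cal L}\phi_\eta\to0$.

\pf{Step 4: conclusion.} By (\ref{maxp}) and (\ref{LPsi}), the entries of $Z_0$ satisfy $\sum_i(1-d_i^2)/(1-s+sd_i^2)=0$ for all $s\in{\cal I}$. Differentiating in $s$ gives $\sum_i(1-d_i^2)^2/(1-s+sd_i^2)^2=0$. So $Z_0$ is the identity, and $\Psi(Z_0)=0$. For any $Z$, minimality and (\ref{crude}) give
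\[
\phi_\eta(Z)-\Psi(Z)\ge\phi_\eta(Z_\eta)-\Psi(Z_\eta)\ge-\Psi(Z_\eta)\longrightarrow0 .
\]
Since $\phi_\eta(Z)$ decreases to $\phi_0(Z)$, the lemma follows.\done

Next we compute the second moment. Attach to each port $j$ four Grassmann variables $\psi_j^1,\psi_j^2,\chi_j^1,\chi_j^2$, and put
\[
B_j^{\mu\nu}=\psi_j^\mu\chi_j^\nu,\qquad
\Omega_j=\psi_j^1\psi_j^2\chi_j^2\chi_j^1=B_j^{11}B_j^{22}=-B_j^{12}B_j^{21},
\]
\[
\mathsf e(X)=\exp\sum_{i,j}\big(X_{ij}\psi_i^1\psi_j^2+\overline{X_{ij}}\,\chi_j^2\chi_i^1\big).
\]
Then $\mathsf e(X+X')=\mathsf e(X)\mathsf e(X')$, and the coefficient of $\prod_{j\in K}\Omega_j$ in $\mathsf e(X)$ is $|\det X_{KK}|^2$.

Let ${\cal K}=SU(2)\cong\mathbb S^3$ if $\beta=1$, and let ${\cal K}\cong\mathbb S^1$ be its diagonal subgroup if $\beta=2$. The scalar product on ${\cal K}$ is $\rho\cdot\rho'=\frac12\tr(\rho^{-1}\rho')$. Write the points of the sphere $\mathbb S^{4/\beta}$ as $q=(1-2p,\,2\sqrt{p(1-p)}\,\rho)$ with $\rho\in{\cal K}$. Under the uniform probability measure $dq$, the variable $\rho$ is uniform and $p$ is an independent Beta$(\alpha,\alpha)$ variable, where $\alpha=2/\beta$. Since $\det\rho=1$, we may define
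\[
\omega_j(q)=p+\sqrt{p(1-p)}\sum_{\mu,\nu}\rho_{\mu\nu}B_j^{\mu\nu}+(1-p)\Omega_j
=p\exp\Big(\sqrt{\tfrac{1-p}{p}}\sum_{\mu,\nu}\rho_{\mu\nu}B_j^{\mu\nu}\Big).
\]
The next identity is a colour--flavour transformation in the sense of \cite{Zirn}. We prove the form that we need.

\begin{lemma}\label{cf}
Let $c_n=(n+2)(n+3)/6$ for $\beta=1$ and $c_n=n+1$ for $\beta=2$. Then
\[
\av{\mathsf e(-U)}=c_n\int\prod_{j=1}^n\omega_j(q)\,dq .
\]
\end{lemma}

\pf{Proof.} Both sides are invariant under $\psi^\mu\to V_\mu\psi^\mu$, $\chi^\mu\to\overline{V_\mu}\chi^\mu$ for unitary $V_1,V_2$, where $V_1=V_2$ if $\beta=1$. Both are also invariant under the action of ${\cal K}$ on the upper index of $\psi$; on the left, for $\beta=1$, this uses $U=U^T$.

By the first fundamental theorem of invariant theory \cite{Weyl}, unitary invariants of vectors and covectors are generated by their pairings. So the first invariance makes each side a polynomial in the entries of the $2\times2$ matrix $B=\sum_jB_j$, and only in its diagonal entries if $\beta=2$. Averaging over ${\cal K}$ makes it a polynomial in $\det B$ if $\beta=1$, and in $B^{11}B^{22}$ if $\beta=2$. The invariants therefore lie in the degrees $4k$, $0\le k\le n$, and form a space of dimension at most one in each such degree.

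It remains to check that the coefficients of $\Omega_1\cdots\Omega_k$ agree and are nonzero. On the right the coefficient is
\[
c_n\int(1-p)^kp^{n-k}dq=c_n\frac{(\alpha)_k(\alpha)_{n-k}}{(2\alpha)_n},
\]
where $(\alpha)_k=\alpha(\alpha+1)\cdots(\alpha+k-1)$. On the left it is the mean square modulus of a principal $k\times k$ minor of $U$. Complementary minors have equal modulus, so let $k\le n/2$. The squared modulus is $\prod_{i\le k}(1-x_i)$, where the transmission eigenvalues $x_i\in[0,1]$ have joint density proportional to $\prod_{i<j}|x_i-x_j|^\beta\prod_ix_i^{\beta(n-2k+1)/2-1}$ \cite{Been}. By Selberg's integral its mean is
\[
\prod_{j=0}^{k-1}\frac{\alpha+j}{\alpha+n-k+j}=\frac{(\alpha)_k(\alpha)_{n-k}}{(\alpha)_n}.
\]
The two coefficients agree because $c_n=(2\alpha)_n/(\alpha)_n$.\done

For a $1\times1$ block $\zeta$ at port $j$, the coefficient of $\Omega_j$ in $\mathsf e(\zeta)\omega_j(q)$ is
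\begin{equation}\label{one}
1-p+p|\zeta|^2 .
\end{equation}
Reducing $Z$ to diagonal form, we obtain $\av{|\det(Z-U)|^2}=c_n\int\det(1-p+pZZ^\dagger)\,dq$, a formula known for $\beta=2$ from \cite{FK}. Lemma~\ref{key} bounds the integrand, so
\begin{equation}\label{rev}
\av{|\det(Z-U)|^2}\le c_n\exp\av{\ln|\det(Z-U)|^2}\qquad\mbox{for all }Z\in{\cal M}.
\end{equation}
The constant does not depend on $Z$. This allows us to treat the cavities of a network one at a time.

\head{Non-perturbative treatment of the network.}
We now prove Theorem~\ref{main}. Give each cavity a vector $q_v\in\mathbb S^{4/\beta}$, with polar angle $\theta_v$, and put $q_{\mathsf l}=(1,0)$, $q_{\mathsf a}=(-1,0)$. Define
\[
W(q)=\prod_{e=\{u,v\}}\Big(1-T_e\frac{1-q_u\cdot q_v}{2}\Big)\prod_v\big(1-p_v+e^{2Y}p_v\big)^{N_v},\qquad {\cal Z}=\int W\prod_vdq_v .
\]
We first show that
\begin{equation}\label{sandwich}
\av{|f|^2}={\cal Z}\prod_vc_{n_v},\qquad \av{\ln|f|^2}\ge\ln{\cal Z}.
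\end{equation}
We may assume $r_e>0$ for all absorbers. Indeed, the identity passes to the limit $r_e\to0$ by continuity, and the inequality by Fatou's lemma, since $\ln|f|$ is bounded above. Then $f=\det Q\,\det(\Sigma-U)$, where $\Sigma=Q^{-1}P$ is symmetric.

\pf{The second moment.} The number $|\det(\Sigma-U)|^2$ is the coefficient of $\prod_j\Omega_j$ in $\mathsf e(\Sigma)\mathsf e(-U)$. Apply Lemma~\ref{cf} to each cavity. For fixed $q$ the coefficient factorizes over the blocks of $\Sigma$. By (\ref{one}), an internal mode gives $1-p_v+e^{2Y}p_v$ and a lead gives $1-T_ep_v$. An absorber, together with its factor $r_e^2$ from $|\det Q|^2$, gives $1-T_e(1-p_v)$.

For a contact between ports $i,j$ carrying $q,q'$, we need the coefficient of $\Omega_i\Omega_j$ in $\mathsf e(\sigma_e^\dagger)\omega_i(q)\omega_j(q')$. The first and last terms of the two $\omega$'s contribute
\[
pp'+(1-p)(1-p')+r_e^2\,[\,p(1-p')+p'(1-p)\,].
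\]
A single middle term leaves an odd number of $\psi$'s and contributes nothing. The product of the two middle terms pairs with
\[
T_e(\psi_i^1\psi_j^2+\psi_j^1\psi_i^2)(\chi_j^2\chi_i^1+\chi_i^2\chi_j^1)
=T_e\big(B_i^{11}B_j^{22}+B_i^{22}B_j^{11}-B_i^{12}B_j^{21}-B_i^{21}B_j^{12}\big),
\]
and contributes $T_e\sqrt{p(1-p)p'(1-p')}\,\tr(\rho^{-1}\rho')$. The total is $1-T_e(1-q\cdot q')/2$. This proves the identity in (\ref{sandwich}).

\pf{The mean logarithm.} Fix all matrices except $U_v$. The block of $\Sigma-U$ belonging to the other cavities is almost surely invertible. Taking a Schur complement gives $f={\rm const}\cdot\det(Z-U_v)$, with $Z$ symmetric if $\beta=1$. So (\ref{rev}) applies to $f$ as a function of $U_v$.

Number the cavities, and let $f_v=\av{|f|^2}_{1,\dots,v}$ be the average over the first $v$ matrices, with $f_0=|f|^2$. Jensen's inequality gives $\exp\av{\ln(f_0/f_{v-1})}_v\le\av{f_0/f_{v-1}}_v$. The right side has mean $1$ over the first $v-1$ matrices. Hence
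\[
\exp\av{\ln f_{v-1}}_v\ge\av{\exp\av{\ln f_0}_v}_{1,\dots,v-1}\ge f_v/c_{n_v},
\]
where the last step is (\ref{rev}). Thus $\av{\ln f_{v-1}}\ge\av{\ln f_v}-\ln c_{n_v}$. Summing over $v$ proves the inequality in (\ref{sandwich}).

\pf{Proof of (\ref{logf}).} We have $q_u\cdot q_v\le\cos(\theta_u-\theta_v)$, with equality when $\rho_u=\rho_v$. So $\max W=e^{\Phi}$.

The function $W\ge0$ is a polynomial of degree at most $n_v$ in each $q_v$. On $\mathbb S^2$ and $\mathbb S^4$ the polynomials of degree at most $n$ span spaces of dimensions $(n+1)^2$ and $(n+1)(n+2)^2(n+3)/12$, both at most $(n+1)^4$. So $W$ lies in a space of dimension at most $e^{4\Lambda}$ that is invariant under independent rotations of the spheres. The reproducing kernel of such a space equals its dimension on the diagonal. By the Cauchy--Schwarz inequality,
\[
(\max W)^2\le e^{4\Lambda}\int W^2\le e^{4\Lambda}{\cal Z}\max W .
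\]
Hence $\Phi-4\Lambda\le\ln{\cal Z}\le\Phi$.

Put $\Delta=\ln|f|^2-\Phi$. As $c_n\le(n+1)^2$, (\ref{sandwich}) gives $\av\Delta\ge-4\Lambda$ and $\av{e^\Delta}\le e^{2\Lambda}$. By Jensen's inequality the positive part satisfies $\av{\Delta_+}\le\ln(1+e^{2\Lambda})\le3\Lambda$. So $\av{|\Delta|}=2\av{\Delta_+}-\av\Delta\le10\Lambda$.

\pf{Concavity and uniqueness.} As a function of $(\cos\theta,\cos\theta')$, the quantity $\cos(\theta-\theta')$ has a Hessian with diagonal entries $-\sin\theta'/\sin^3\theta$ and $-\sin\theta/\sin^3\theta'$, and off-diagonal entry $\cos(\theta-\theta')/(\sin\theta\sin\theta')$. This matrix is negative semidefinite. So each $w_e=1-T_e\sin^2(\nabla_e\theta/2)$ is concave in $p$, and so is each term of $\cA_Y$.

On a segment joining two maximizers every term must be affine. Then $w_e$ is both concave and the exponential of an affine function, so it is constant. By continuity each $\nabla_e\theta$ is constant on the segment. Every cavity is connected to a terminal, so the two maximizers coincide.

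By uniqueness and compactness, $p(Y)$ and $F(Y)$ are continuous. The function $\Phi$ is a maximum of convex functions of $Y$, and $2NF(Y)$ is a subgradient. Hence $\Phi'=2NF$ and $F$ is nondecreasing. The trial value $p_v=1/2$ shows that $\Phi(Y)-2N\max(Y,0)$ is bounded below, and it is clearly at most $0$. So $F(-\infty)=0$ and $F(\infty)=1$.

\pf{Counting the zeros.} The function $f$ is a polynomial of degree at most $N$ in $e^{-iz}$. Let
\[
{\cal J}(Y)=\frac1{2\pi}\int_0^{2\pi}\ln|f(E+iY)|^2dE .
\]
By (\ref{logf}), $\av{|{\cal J}(Y)-\Phi(Y)|}\le10\Lambda$. The limits of ${\cal J}(Y)/(2Y)$ at $-\infty$ and $+\infty$ are the order of vanishing of the polynomial at the origin and its degree. Almost surely they are therefore $0$ and $N$, so there are $N$ zeros per period. Jensen's formula now gives
\[
{\cal J}(Y)-{\cal J}(Y-\delta)\le2N\delta\,\Pi(Y)\le{\cal J}(Y+\delta)-{\cal J}(Y).
\]
The same increments of $\Phi$ lie between $2N\delta F(Y-\delta)$ and $2N\delta F(Y+\delta)$. Replacing ${\cal J}$ by $\Phi$ in these four terms proves (\ref{count}).\done

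\head{The diffusive regime.}
We prove Theorem~\ref{diff}; $C$ denotes absolute constants. We may assume $\Lambda\le\GT$, since otherwise there is nothing to prove. We do not know in advance that the maximizer varies slowly. Concavity lets us work instead with a point close to the trial function $\theta^0=\pi h$.

Let $|Y|\le1$, let $p^0$ correspond to $\theta^0$, and put $p^1=p^0+(p(Y)-p^0)/60$. Write the corresponding angles as $\theta^1=\theta^0+\varphi$, where $\varphi$ vanishes at the terminals. For any two angles in $[0,\pi]$,
\[
\frac{(\theta-\theta')^2}{\pi^2}\le\sin^2\frac{\theta-\theta'}2\le|p-p'|\le\frac{|\theta-\theta'|}2 .
\]
Hence $\varphi_v^2\le\pi^2/60$, $(\nabla_e\varphi)^2\le3/4$, and $\|p(Y)-p^0\|\le30\|\varphi\|$. We also use
\[
T\Big(\frac{x^2}4-\frac{x^4}{48}\Big)\le-\ln\Big(1-T\sin^2\frac x2\Big)\le T\Big(\frac{x^2}4+\frac{x^4}{16}\Big),
\]
where the lower bound holds for all $x$ and the upper bound for $|x|\le\pi/2$.

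Apply the lower bound to $\theta^1$ and the upper bound to $\theta^0$. Since $h$ is harmonic, $\cD(\theta^1)=\cD(\theta^0)+\cD(\varphi)$. Also $(\nabla_e\theta^1)^4\le8\pi^4(\nabla_eh)^4+6(\nabla_e\varphi)^2$. Therefore
\[
\cA_0(\theta^0)-\cA_0(\theta^1)\ge\tfrac18\cD(\varphi)-CG_4 .
\]
On the other hand, concavity gives $\cA_Y(\theta^1)\ge\cA_Y(\theta^0)$. The second sum in (\ref{action}) changes by at most $CN|Y|\,\|\varphi\|$ between these two points. Thus
\[
\GT\|\varphi\|^2\le\cD(\varphi)\le CG_4+CN|Y|\,\|\varphi\| .
\]
By (\ref{F}), $|F(Y)-\sum_v\tau_vp_v(Y)|\le C|Y|$. As $\GT\le N$, we conclude that
\[
\Big|F(Y)-\sum_v\tau_vp_v^0\Big|\le C\sqrt{G_4/\GT}+CN|Y|/\GT .
\]
Use this at $Y=\pm\delta$ in (\ref{count}), with $\delta=\sqrt{\Lambda\GT}/N\le1$. This proves (\ref{law}).\done

\head{Minimal and optimal loss.}
We prove Theorem~\ref{loss}. In (a) and (d) the number of cavities is fixed and $\Lambda=O(\ln N)$.

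\pf{(a)} For the $m$-fold network $\cA_0/m$ does not depend on $m$ or $N$. Take $\delta=sm/N$ with $s>0$ small. Then $|\cA_{\pm\delta}-\cA_0|\le2sm$ wherever $\cA_0$ is finite, so $p(\pm\delta)$ maximizes $\cA_0/m$ to within $4s$. By uniqueness and compactness, $F(\pm\delta)\to F(0)$ as $s\to0$, uniformly in $m$ and $N$. For fixed $s$, the error $20\Lambda/(sm)$ in (\ref{count}) tends to zero.

\pf{(b)} We have $F(0)=0$ exactly when $p=0$ maximizes $\cA_0$. With a perfectly tuned absorber, $\cA_0=-\infty$ at that point. Otherwise put $p_v=s\varphi_v^2$ with $\varphi\ge0$, so that $\theta_v=2\sqrt s\,\varphi_v+O(s^{3/2})$. The derivative of $\cA_0$ at $s=0^+$ is the left side of (\ref{thr}) minus the right side. By concavity, $p=0$ is the maximizer exactly when all these derivatives are nonpositive. The restriction $\varphi\ge0$ can be dropped because $\cD_0(|\varphi|)\le\cD_0(\varphi)$.

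\pf{(c)} Raise the transmission of an absorber in cavity $v$ from $T$ to $T'$. Let $\theta$ and $\theta'$ maximize the old and new functions $\cA_0$ and $\cA_0'$. With $\wedge,\vee$ denoting the pointwise minimum and maximum, we check term by term that
\[
\cA_0(\theta\wedge\theta')+\cA'_0(\theta\vee\theta')\ge\cA_0(\theta)+\cA'_0(\theta').
\]
An ideal contact contributes the concave function $2\ln\cos(x/2)$ of $x=\nabla_e\theta$. The two differences on the left lie between the two on the right and have the same sum, so the inequality holds for this term. Leads and unchanged absorbers give equality. So does the changed absorber if $p_v\le p_v'$. If $p_v>p_v'$, we use
\[
(1-T+Tp_v')(1-T'+T'p_v)-(1-T+Tp_v)(1-T'+T'p_v')=(T'-T)(p_v-p_v')\ge0 .
\]
It follows that $\theta\wedge\theta'$ maximizes $\cA_0$. By uniqueness $\theta\le\theta'$, so $F(0)$ does not decrease.

For the second assertion take two cavities joined by a contact of transmission $1/3$. Attach an ideal lead to the first and an absorber of transmission $T$ to the second. Then
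\[
e^{\cA_0}=(1-p_1)\Big(1-\frac13\sin^2\frac{\theta_2-\theta_1}2\Big)(1-T+Tp_2).
\]
For $T=1$, the derivative of $\cA_0$ along $p=(sx_1^2,\,1-sx_2^2)$, $x_i\ge0$, at $s=0^+$ is $\frac12(x_1+x_2)^2-x_1^2-x_2^2\le0$. So $p=(0,1)$ is the maximizer and $F(0)=\tau_2$.

For $T=1/3$, a maximizer with $p_1=0$ would maximize $(3-p_2)(2+p_2)$ and so have $p_2=1/2$. But $\partial\cA_0/\partial\theta_1>0$ there. Hence $p_1>0$, and $p_1$ does not depend on $\tau$. The gain from detuning is at least $\tau_1p_1/\tau_2$, which is unbounded as $\tau_2\to0$.

\pf{(d)} Put $p=Lx/m$ and $e^{2Y}=1+sm/N$, with $s$ small, fixed and of either sign. Locally uniformly on $\{x\ge0,\ x_o>0\}$,
\[
\frac{\cA_Y}L-\ln\frac Lm\longrightarrow\ln x_o-\cD_s(\sqrt x),\qquad \cD_s(\varphi)=\cD_0(\varphi)-s\|\varphi\|^2 .
\]
For small $|s|$ the form $\cD_s$ is positive definite. Let $k_s$ be its unique minimizer subject to $\varphi_o=1$. It is nonnegative, because $|k_s|$ is also a minimizer. The limit function therefore has the unique maximizer $x=k_s^2/\cD_s(k_s)$. The functions on the left are concave in $x$, so their maximizers converge to this point. Hence
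\[
\frac mL\,F(Y)=e^{2Y}\,\frac{\|k_s\|^2}{\cD_s(k_s)}+o(1),\qquad |e^{2Y}-1|\le|s| .
\]
As $s\to0$ the quotient tends to $\|h^o\|^2/G_o$. Now apply (\ref{count}) at $Y=0$ with $\delta=|s|m/(4N)$. By monotonicity, $F(\pm\delta)$ lie between the values of $F$ just found for $\pm|s|$. The error, multiplied by $m/L$, is $80\Lambda/(|s|L)\to0$. Letting $s\to0$ proves (\ref{few}).\done

\head{Examples.}
We first compare with RMT. Take one cavity with $M$ leads of coupling $g$ and $L$ absorbers of coupling $g_0$. Up to a constant, $\cA_0=M\ln(g+\cos\theta)+L\ln(g_0-\cos\theta)$, so
\begin{equation}\label{single}
F(0)=\frac{L(g+1)-M(g_0-1)}{2(M+L)}\quad\mbox{truncated to }[0,1].
\end{equation}
The threshold $L(g+1)=M(g_0-1)$ agrees with that found for $\beta=2$ in \cite{OF}. The case $L=1$, $g_0=1$ is outside the range of our asymptotic results. Even so, (\ref{single}) gives $(g+1)/(2M+2)$ there, which is the $\beta=2$ formula of \cite{FSK} up to a term exponentially small in $M$. Equation (\ref{few}) is the counterpart of this $1/M$ law in an extended system.

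Next take a cube of $\ell^d$ cavities with equal $N_v\ge m$. Join nearest neighbours by $m$ contacts of a fixed transmission. Give all cavities of the first layer identical sets of leads. Give all cavities of layer $\lceil x\ell\rceil$, with $0<x\le1$ fixed, identical sets of absorbers. Assume that each of these sets has total transmission at least $cm$, for a fixed $c>0$.

Then $h$ depends only on the depth. It rises linearly from $O(1/\ell)$ to $1-O(1/\ell)$ and is constant behind the absorbing layer. The current in each column is $O(m/\ell)$, so $G_4=O(m\ell^{d-4})$. The Poincar\'e inequality along the columns gives $\GT\ge c'm\ell^{d-2}$. With $n=\max_vn_v$, Theorem~\ref{diff} yields
\begin{equation}\label{slab}
\av{\Big|\Pi(0)-\Big(1-\frac x2\Big)\Big|}=O\Big(\frac1\ell+\ell\sqrt{\frac{\ln n}{m}}\Big).
\end{equation}
When $\ell\to\infty$ and $m\gg\ell^2\ln n$, the limiting fraction of perfect absorbing states is thus at least one half. It does not depend on the tuning of the absorbers, or on the ratio of absorbers to leads. By (\ref{single}), the same leads and absorbers attached to a single cavity give $F(0)=0$ whenever $L(g+1)\le M(g_0-1)$.

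\head{Conclusions.}
For networks of COE or CUE cavities with many-channel contacts, we have reduced the distribution of the $S$-matrix zeros to a concave circuit problem. Two effects with no counterpart in a single cavity can make a better coherent perfect absorber. Diffusion removes the need for tuning and replaces the RMT fraction by the geometric law (\ref{law}). An internal barrier can make a detuned absorber much more effective than a perfectly tuned one.

The logarithmic error sets the limits of these results. Below the threshold (\ref{thr}) we show that the fraction of perfect absorbing states vanishes, not that there are none. We do not treat a single point absorber in an extended medium, or the single-mode graph simulated in \cite{FSK}. We expect (\ref{slab}) to hold throughout the metallic regime, but have proved it only for $m\gg\ell^2\ln n$.

\end{document}
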